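# Learning-Free Attacks on Linear Time-Invariant Gaussian Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A man-in-the-middle attacker who does not know the plant is usually expected to learn it before it can deceive the controller. We show that no learning is needed when the plant is linear, time-invariant and driven by Gaussian noise, and the attacker can rewrite both links without amplitude limits. The attacker passes the sensor readings through a scalar second-order all-pass filter and the control signal through its unstable inverse. The filter does not depend on the plant, its order, or the noise covariance.

For every such plant in innovations form, stable or not, and for every controller, the controller's entire infinite record has equivalent laws with and without the attack. Tests whose false-alarm probability vanishes are therefore deceived with probability tending to one. If the input affects the output and the attack-free loop grows subexponentially, the true output grows like $e^{\gamma k}$, for any rate $\gamma>0$ that the attacker selects. If the frequency of the filter is secret, the total variation distance between the two laws tends to zero with $\gamma$, even when the starting time is known.

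We then consider fully observed, fully actuated plants whose secret changes at every step. Under a second-moment bound, secret gains alone are defeated by an attacker that knows only the noise covariance. With independent Gaussian secret gains and offsets, however small, and isotropic noise, a variance test limits the average relative error of the reported state under every attack.

## I. Introduction

A controller that reaches its plant over a network knows the plant only through the data it receives. A man-in-the-middle (MITM) attacker who holds both links can apply harmful inputs while reporting normal readings. The controller can still compare the readings with its model. This raises a basic question: can the model serve as a secret key?

The known attacks suggest that it can. Replaying old readings needs no model, but a watermark exposes it [1], [2]. The covert attack of Smith [3] is undetectable, but it subtracts the response to the injected input and so uses an exact model. Zero-dynamics attacks use the zeros of the plant, and model knowledge is one of the three resources in the standard classification of attackers [4]. The optimal stealthy attacks of [5] also use the model.

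Khojasteh, Khina, Franceschetti and Javidi [6] made this idea quantitative. Their attacker estimates the dynamics and then simulates the plant from its estimate. They bounded its deception probability in terms of the information it has gathered, and proposed privacy-enhancing signals and moving targets to obstruct its learning. For attackers of this form, [7] showed that the learning phase must grow in proportion to the desired deception time. Among the questions left open in [6] are model-free attacks, partial observation, unknown input gains, unknown noise statistics, and optimal detectors.

Our **contributions** are the following.

1. We give one attack that works against every linear time-invariant (LTI) Gaussian plant in innovations form. It has no learning phase and estimates nothing. It deceives every sequence of tests with vanishing false-alarm probability. Under any stabilizing controller, it makes the output diverge at a prescribed exponential rate, provided the input affects the output (Theorem 1).
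2. We show that, at small growth rates, a secret filter frequency makes the best detector only negligibly better than guessing, over an infinite horizon (Theorem 2). Both theorems allow the controller to know the plant exactly and to use any watermark or privacy-enhancing signal.
3. For the fully observed, fully actuated plant of [6], we examine secrets that change at every step. Secret gains do not protect it when the noise covariance is public and second moments are bounded (Theorem 3). Fresh Gaussian gains together with fresh Gaussian offsets do protect it, in a time-averaged sense (Theorem 4).

The attack uses the plant as its own simulator. A scalar filter commutes with every LTI plant, so a filter at the output cancels its inverse at the input. Only the noise is filtered, and an all-pass filter preserves the law of stationary Gaussian noise. The inverse of the filter is unstable, so the cancellation hides a growing mode. The main difficulty is switching the filter on, because a filter started at rest removes finitely many degrees of freedom from the noise and this can be detected.

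The closest earlier attacks are those of Na and Eun [8] and Ueda and Blevins [9]. They apply matched static transformations, such as a gain and its reciprocal, to the two links. A gain also rescales the noise, which a variance test reveals in a stochastic plant. Other attacks with little model knowledge adapt to observed data [10], or identify the loop while staying below a fixed alarm threshold [11]. We know of no earlier model-free attack that is divergent and is statistically undetectable for all LTI Gaussian plants.

Several ingredients come from elsewhere. The invariance of Gaussian processes under all-pass filtering is classical [12]. Our treatment of the switch-on was suggested by results on inserting a zero into a Gaussian power series [13], [14], and it uses the second-moment method for mixtures [15]. Theorem 4 is a noisy analogue of the affine authentication code of [16], with a guarantee in the style of [2].

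Section II describes the model and the attack. Section III contains the results for LTI plants, and Section IV those for moving targets. Section V discusses limitations. The longer proofs are in the appendices.

### A. Notation

A sequence $g=(g_k)_{k\ge0}$ is identified with its power series $g(z)=\sum_k g_kz^k$. A causal filter started at rest acts by multiplication of power series. Each coefficient of a product is a finite sum, so scalar filters commute with matrix filters even on unbounded signals.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|g\|_1,\|g\|_2$ for the $\ell^1$ and $\ell^2$ norms. A star denotes conjugate transposition. The total variation distance is $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Two laws are *equivalent* if they have the same null sets. Logarithms are natural.

We use the Cameron–Martin theorem [17] in the following form. If the $w_k$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $g\in\ell^2$ is fixed, then $w+g$ and $w$ have equivalent laws, at total variation distance at most $\frac12\|\Sigma^{-1/2}g\|_2$.

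## II. Problem Setup

Time $k=0$ is the start of the attack, and the controller may know it. The plant receives $\tilde u_k\in\mathbb R^m$ and produces the true reading $x_k\in\mathbb R^p$ according to

$$
Mx=N\tilde u+f+w. \tag{1}
$$

Here $M$ and $N$ are real matrix filters with

$$
M_0=I,\qquad N_0=0,\qquad N\ne0,\qquad \sum_j\sqrt j\,\big(\|M_j\|+\|N_j\|\big)<\infty .
$$

The $w_k$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The sequence $f\in\ell^1$ is the effect of the history before time $0$. We condition on that history, so $f$ is fixed. A *plant* is a tuple $(M,N,\Sigma,f)$ with these properties.

The vector plant of [6] has $M=I-Az$ and $N=zI$, with $A$ arbitrary. Model (1) also includes every partially observed state-space plant in steady-state innovations form [18],

$$
\xi_{k+1}=A\xi_k+B\tilde u_k+Kw_k,\qquad x_k=C\xi_k+w_k,
$$

for which $F=A-KC$ is Schur stable and the input affects the output. In that case $M_j=-CF^{j-1}K$ and $N_j=CF^{j-1}B$ for $j\ge1$, and $f_k=CF^k\xi_0$. The matrix $A$ need not be stable, and the order is unrestricted.

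The controller receives $y_k$ and issues $u_k$, an arbitrary measurable function of $y_0,\dots,y_k$ and of private randomness $\eta$ that is independent of $w$. This function may depend on the plant. Without an attack, $y=x$ and $\tilde u=u$.

### A. All-pass Attacks

Choose a rate $\gamma>0$, a frequency $\omega\in(0,\pi)$ and a scale $\tau>0$. Put $\lambda=e^{-\gamma+i\omega}$ and

$$
b(z)=\frac{(\lambda-z)(\bar\lambda-z)}{(1-\bar\lambda z)(1-\lambda z)},\qquad h_k=\sqrt{1-|\lambda|^2}\,\lambda^k .
$$

The attacker privately draws independent circular complex Gaussian vectors $s\in\mathbb C^p$ and $r\in\mathbb C^m$, each with covariance $\tau^2I$. It forms the decaying sequences $S_k=2\operatorname{Re}(\bar h_ks)$ and $R_k=2\operatorname{Re}(\bar h_kr)$.

**Definition 1.** The *all-pass attack* is

$$
y=bx+S,\qquad \tilde u=b^{-1}(u-R). \tag{2}
$$

Both maps are causal, since $b(0)=e^{-2\gamma}\ne0$. With $a_1=2e^{-\gamma}\cos\omega$ and $a_2=e^{-2\gamma}$, they amount to running

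$$
\begin{aligned}
y_k-a_1y_{k-1}+a_2y_{k-2}&=a_2x_k-a_1x_{k-1}+x_{k-2},\\
a_2\tilde u_k-a_1\tilde u_{k-1}+\tilde u_{k-2}&=u_k-a_1u_{k-1}+a_2u_{k-2}
\end{aligned}
$$

for $k\ge 2$, from random initial conditions. The attacker uses nothing about the plant except the number of channels.

### B. Detection

The controller's *record* is $(\eta,y_0,y_1,\dots)$. Its laws without and with the attack are denoted by $\mathbb P_0$ and $\mathbb P_1$. A *test* is any measurable set of records on which an alarm is raised, so sequential and infinite-horizon tests are included.

The controller can compute the residual

$$
e=My-Nu-f. \tag{3}
$$

Since $M_0=I$ and $N_0=0$, the record can be recovered recursively from $(\eta,e)$, by the same rule under both hypotheses. It therefore suffices to compare the laws of $(\eta,e)$. Without an attack, $e=w$.

### C. Performance Measures

**Definition 2.** The false-alarm and deception probabilities of a test are

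$$
P_{\rm FA}=\mathbb P_0(\text{alarm}),\qquad P_{\rm Dec}=\mathbb P_1(\text{no alarm}).
$$

Every test satisfies $P_{\rm Dec}\ge1-P_{\rm FA}-\mathrm{TV}(\mathbb P_0,\mathbb P_1)$.

**Definition 3.** A controller is *subexponential* if $k^{-1}\log(1+|y_k|+|u_k|)\to0$ almost surely (a.s.) under $\mathbb P_0$.

By the Borel–Cantelli lemma, this holds whenever the second moments of the attack-free signals grow at most polynomially. In particular, it holds for every mean-square stabilizing controller. We measure growth in the loop that is never shut down, which coincides with the actual loop until an alarm.

## III. Statement of the Results

Let $\mathcal K\subset\ell^2$ be the plane spanned by $\operatorname{Re}h$ and $\operatorname{Im}h$. Let $V:\mathbb R^2\to\ell^2$ be an isometry onto $\mathcal K$, and let $\Pi=VV^{\mathsf T}$. These maps act on vector sequences coordinate by coordinate. Since $h$ decays exponentially, $V^{\mathsf T}w\in\mathbb R^{2p}$ is defined a.s. It is a nondegenerate Gaussian vector, independent of $(I-\Pi)w$.

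The following lemma shows that the attack changes the residual in a way that does not involve the controller.

**Lemma 1.** *Under the all-pass attack,*

$$
e=bw+g,\qquad g=(b-1)f+MS-NR\in\ell^2. \tag{4}
$$

*Thus $e$ is independent of $\eta$, and its law does not depend on the controller. Moreover, $bw$ has the same law as $(I-\Pi)w$.*

*Proof.* Substitute $y=bx+S$ and $u=b\tilde u+R$ into (3). Since $b$ is scalar,

$$
e=b(Mx-N\tilde u)+MS-NR-f,
$$

and (1) gives (4).

On the unit circle $|b|=1$, so multiplication by $b$ is an isometry of $\ell^2$. Its range consists of the real sequences whose power series vanish at $\lambda$, which is $\mathcal K^\perp$. Its product with its adjoint is therefore $I-\Pi$. Both $bw$ and $(I-\Pi)w$ are centered Gaussian with covariance $(I-\Pi)\otimes\Sigma$. ∎

The mechanism is easiest to see in the setting of [6], where a first-order filter suffices.

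**Example 1.** Let $x_{k+1}=Ax_k+\tilde u_k+w_k$, with $\Sigma$ public and $y_0=x_0$ already delivered. Take $\lambda\in(0,1)$, $b=(\lambda-z)/(1-\lambda z)$ and $h_k=\sqrt{1-\lambda^2}\lambda^k$. Write $x^+=(x_1,x_2,\dots)$, and define $y^+$ likewise. The attacker sets

$$
y^+=bx^+,\qquad \tilde u=b^{-1}(u-hr),\qquad r\sim\mathcal N(0,\Sigma).
$$

The residuals $y_{k+1}-Ay_k-u_k$ form the sequence $bw-hr+(b-1)Ax_0$. The term $hr$ restores the one degree of freedom that $b$ removes, so $bw-hr$ is exactly i.i.d. $\mathcal N(0,\Sigma)$. Since $\|b-1\|_2^2=2(1-\lambda)$,

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{(1-\lambda)/2}\;|\Sigma^{-1/2}Ax_0| .
$$

For $x_0=0$ the attack is perfectly undetectable, whatever $A$ and $\lambda$ are.

Under a subexponential controller, $x^+=y^+/b$ grows like $\lambda^{-k}$ unless $y^+(\lambda)=0$. If $\lambda$ is drawn from a density, this exception has probability zero. Indeed, the joint law of $\lambda$ and the record is absolutely continuous with respect to the product of the law of $\lambda$ and $\mathbb P_0$, and a nonzero power series has only countably many zeros. •

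In general the attacker cannot restore the missing noise exactly, because it does not know $M$, $N$ or $\Sigma$. The next two theorems show that it does not have to.

### A. Deception at Any Growth Rate

Call $\omega$ *exceptional* if $\det M(\lambda)=0$ or $N(\lambda)=0$. Both $\det M$ and $N$ are analytic in the unit disc and not identically zero. For each $\gamma$ there are thus finitely many exceptional frequencies, and a frequency drawn from a density avoids them a.s.

**Theorem 1.** *Consider any plant (1), any $\gamma,\tau>0$, and any nonexceptional $\omega$. Under the all-pass attack the following hold.*

*(i) For every controller, $\mathbb P_1$ and $\mathbb P_0$ are equivalent. Consequently, every sequence of tests with $P_{\rm FA}\to0$ has $P_{\rm Dec}\to1$.*

*(ii) For every subexponential controller,*

$$
\lim_{k\to\infty}\frac1k\log\big(|x_k|+|x_{k+1}|\big)=\gamma\quad\text{a.s.}
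$$

*Proof.* We prove a slightly stronger form of (i): for every value of $r$, the conditional law of $e$ given $r$ is equivalent to the law of $w$.

Let $E$ be a Borel set of sequences, and define

$$
\phi(\kappa)=\Pr\{(I-\Pi)w+V\kappa\in E\},\qquad\kappa\in\mathbb R^{2p}.
$$

Then $\Pr\{w\in E\}=\mathbb E\,\phi(V^{\mathsf T}w)$. This vanishes if and only if $\phi=0$ Lebesgue almost everywhere.

By Lemma 1, given $(s,r)$, the residual has the law of

$$
(I-\Pi)(w+g)+V(V^{\mathsf T}g). \tag{5}
$$

By the Cameron–Martin theorem, $\Pr\{e\in E\mid s,r\}=0$ if and only if $\phi(V^{\mathsf T}g)=0$.

It remains to show that, given $r$, the vector $V^{\mathsf T}g$ has an everywhere positive density. Evaluation at $\lambda$ has kernel $\mathcal K^\perp$, so $V^{\mathsf T}g$ and $g(\lambda)$ are related by a real-linear bijection. For the same reason, $s\mapsto S(\lambda)$ is a real-linear bijection of $\mathbb C^p$. Since $b(\lambda)=0$,

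$$
g(\lambda)=-f(\lambda)+M(\lambda)S(\lambda)-N(\lambda)R(\lambda).
$$

The matrix $M(\lambda)$ is invertible, so $V^{\mathsf T}g$ is an invertible affine function of $s$, as required.

Hence $\Pr\{e\in E\mid r\}=0$ if and only if $\Pr\{w\in E\}=0$. As $e$ is independent of $\eta$, the laws of $(\eta,e)$ and $(\eta,w)$ are equivalent. The statement about tests is the usual consequence of absolute continuity.

Part (ii) is proved in Appendix A. ∎

**Remark 1.** The variance and covariance tests of [6] have $P_{\rm FA}\to0$ as the test time grows. Their asymptotic deception probability under (2) is therefore one, with a learning phase of length zero. No other test with vanishing false-alarm probability does better, and no privacy-enhancing signal changes this. The bounds of [6], [7] are not contradicted. They concern attackers that drive an estimated model with independent noise, whereas (2) reuses the noise of the plant. •

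### B. Deception at Every False-Alarm Level

Theorem 1 leaves room for a test with a fixed false-alarm level to notice the switch-on. The attacker can remove this possibility by hiding the frequency. Define

$$
Q(\omega)=M(e^{i\omega})M(e^{i\omega})^*+N(e^{i\omega})N(e^{i\omega})^* .
$$

**Theorem 2.** *Fix $\tau>0$, and let the attacker draw $\omega$ privately and uniformly from $[\pi/4,3\pi/4]$. For every plant (1),*

$$
\lim_{\gamma\to0}\ \sup_{\text{controllers}}\mathrm{TV}(\mathbb P_0,\mathbb P_1)=0. \tag{6}
$$

*If in addition $0\prec\tau^2Q(\omega)\prec2\Sigma$ throughout that interval, then for all $\gamma>0$ and all controllers,*

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\sqrt\gamma, \tag{7}
$$

*where $C$ depends only on the plant and on $\tau$. In both cases the conclusions of Theorem 1 remain valid.*

The proof is in Appendix B. For small $\gamma$, the attack alters the law of only $2p$ coordinates of the residual, up to a negligible shift. These coordinates lie in a frequency band of width about $\gamma$. The controller must search about $1/\gamma$ nearly independent bands, and the average of their likelihood ratios is close to one.

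**Remark 2.** The upper condition on $Q$ holds for all sufficiently small $\tau$. The lower one holds whenever the plant has no pole on the unit circle, and for every plant of [6], where $N(e^{i\omega})$ is unitary. Under (7), every test satisfies $P_{\rm Dec}\ge1-P_{\rm FA}-C\sqrt\gamma$. This bound covers the whole infinite horizon, and the controller may know $\gamma$, $\tau$ and the starting time. •

## IV. Extension to Moving Targets

The all-pass attack uses time invariance. A moving-target defense [19] removes it by changing the dynamics according to a key shared by the plant and the controller. We study this defense for the fully observed, fully actuated plant of [6], with state in $\mathbb R^n$.

### A. Secret Gains

Let

$$
x_{k+1}=A_kx_k+\tilde u_k+w_k, \tag{8}
$$

where $(A_k)$ is any random sequence independent of $w$. It is part of the controller's private data $\eta$. The matrices may be drawn afresh at every step, so that past data say nothing about the next one.

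Scaling still commutes with (8). We combine the scaling idea of [8], [9] with a slow ramp, and we replace the lost noise through the actuator. Fix $\alpha\in(0,1)$ and $\beta\in(1/2,1)$, and set

$$
d_k=\alpha(k+1)^{-\beta},\qquad c_0=1,\qquad c_{k+1}=(1-d_k)c_k .
$$

With independent private vectors $n_k\sim\mathcal N(0,(1-c_{k+1}^2)\Sigma)$, the attack is

$$
y_k=c_kx_k,\qquad \tilde u_k=(u_k+n_k)/c_{k+1}. \tag{9}
$$

**Theorem 3.** *Suppose that the attacker knows $\Sigma$, and that the attack-free loop satisfies $J=\sup_k\mathbb E_0|\Sigma^{-1/2}A_ky_k|^2<\infty$. Under (9),*

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac\alpha2\Big(J\sum_{k\ge1}k^{-2\beta}\Big)^{1/2},
$$

*and a.s. $|x_k|\ge k^{-2}\exp(\alpha k^{1-\beta})$ for all large $k$.*

*Proof.* Substitution gives

$$
y_{k+1}=(1-d_k)A_ky_k+u_k+(n_k+c_{k+1}w_k).
$$

The last term is $\mathcal N(0,\Sigma)$ and is independent of $\eta$ and of the past. By the chain rule, the Kullback–Leibler divergence satisfies

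$$
D(\mathbb P_0\|\mathbb P_1)=\tfrac12\sum_kd_k^2\,\mathbb E_0|\Sigma^{-1/2}A_ky_k|^2\le\tfrac12J\sum_kd_k^2 .
$$

Pinsker's inequality gives the first claim.

The conditional density of $y_k$ is uniformly bounded. By the Borel–Cantelli lemma, $|y_k|\ge k^{-2}$ for all large $k$. Finally, $x_k=y_k/c_k$ and $\log(1/c_k)\ge\sum_{j<k}d_j\ge\alpha k^{1-\beta}$. ∎

### B. Secret Gains and Offsets

A secret offset removes the scaling symmetry as well. Let $\Sigma=\sigma^2I$ and

$$
x_{k+1}=(A+\Theta_k)x_k+\theta_k+\tilde u_k+w_k. \tag{10}
$$

The entries of the keys $\Theta_k\in\mathbb R^{n\times n}$ and $\theta_k\in\mathbb R^n$ are i.i.d. $\mathcal N(0,\varepsilon^2)$, independent of the noise, for some $\varepsilon>0$.

Let $\mathcal H_k$ be generated by $x_0$, the private randomness of both parties, and the keys and noises of the steps before $k$. The triple $(\Theta_k,\theta_k,w_k)$ is independent of $\mathcal H_k$. We require $y_k$, $u_k$ and $\tilde u_k$ to be $\mathcal H_k$-measurable, and $y_{k+1}$ to be determined by $\mathcal H_k$ and $x_{k+1}$. Thus the attacker may know $A$ and all old keys, while the controller uses the current key only for detection.

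The detector computes

$$
\zeta_k=y_{k+1}-(A+\Theta_k)y_k-u_k-\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\theta_k .
$$

It deliberately subtracts too much of the offset. Without an attack, the $\zeta_k$ are i.i.d. $\mathcal N(0,vI)$ with $v=\sigma^2+\sigma^4/\varepsilon^2$. For a tolerance $\delta>0$, the detector raises an alarm at time $T$ if

$$
\frac1{nT}\sum_{k<T}|\zeta_k|^2>v+\delta. \tag{11}
$$

We measure the error of the reported state by

$$
D_k=\min\Big\{1,\ \frac{|x_k-y_k|^2}{1+|x_k|^2}\Big\}.
$$

**Theorem 4.** *For the plant (10), the test (11) has $P_{\rm FA}\le2v^2/(n\delta^2T)$. For every controller and attacker obeying the information pattern above, and every $\Delta>\delta/\varepsilon^2$,*

$$
\Pr\Big\{\text{no alarm},\ \frac1T\sum_{k<T}D_k\ge\Delta\Big\}\le\exp\Big(-\frac{nT(\varepsilon^2\Delta-\delta)^2}{4(v+\varepsilon^2)^2}\Big).
$$

The proof is in Appendix C.

**Remark 3.** Neither half of the key can be dropped against this class of attackers. Without $\theta_k$, Theorem 3 applies to every loop that meets its moment bound. Without $\Theta_k$, an attacker that knows $A$ can run the covert attack of [3], which forwards the offsets unchanged. •

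## V. Discussion and Future Work

### A. Non-Gaussian Noise

Identity (4) does not use the distribution of $w$. For any white noise, the attacked residual has asymptotically the correct second-order statistics. Theorems 1 and 2 do use Gaussianity, because higher-order statistics can reveal an all-pass filter [12]. They also assume that every input known to the controller passes through the attacker. Whether a comparable learning-free attack exists for non-Gaussian noise remains open.

### B. Dynamic Range

Like a zero-dynamics attack, (2) relies on the cancellation of growing signals. If a physical plant follows (1) only within some range, the results apply until the true signals leave that range. They show that a test on the record cannot be relied on to give warning before then.

### C. Speed versus Stealth

The constant in (7) obtained from our proof can grow exponentially with the number of outputs. We have not shown that the relation between $\gamma$ and total variation is optimal among all attacks.

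### D. Other Moving Targets

Theorem 3 uses full actuation and a known noise covariance, so it does not cover the partially observed designs of [19]. Theorem 4 uses fresh keys and controls only a time average. It would be useful to know the smallest key rate that gives such a guarantee.

## References

[1] Y. Mo, S. Weerakkody, and B. Sinopoli, "Physical authentication of control systems," *IEEE Control Syst. Mag.*, vol. 35, no. 1, 2015.

[2] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, no. 2, 2017.

[3] R. S. Smith, "Covert misappropriation of networked control systems: Presenting a feedback structure," *IEEE Control Syst. Mag.*, vol. 35, no. 1, 2015.

[4] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, 2015.

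[5] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[6] M. J. Khojasteh, A. Khina, M. Franceschetti, and T. Javidi, "Learning-based attacks in cyber-physical systems," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 1, 2021; arXiv:1809.06023.

[7] A. Rangi, M. J. Khojasteh, and M. Franceschetti, "Learning-based attacks in cyber-physical systems: Exploration, detection, and control cost trade-offs," *Proc. L4DC*, 2021; arXiv:2011.10718.

[8] G. Na and Y. Eun, "A multiplicative coordinated stealthy attack and its detection for cyber physical systems," *Proc. IEEE CCTA*, 2018.

[9] J. Ueda and J. Blevins, "Affine transformation-based perfectly undetectable false data injection attacks on remote manipulator kinematic control with attack detector," *IEEE Robot. Autom. Lett.*, 2024.

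[10] X. Luo, C. Fang, J. He, C. Zhao, and D. Paccagnan, "Model-free false data injection attack in networked control systems: A feedback optimization approach," arXiv:2212.07633.

[11] V. Mattos, A. Bhaya, D. S. Menasche, and A. O. de Sá, "Iterative behavioral identification for covert misappropriation attacks," arXiv:2610.32662.

[12] M. Rosenblatt, *Gaussian and Non-Gaussian Linear Time Series and Random Fields*. Springer, 2000.

[13] Y. Peres and B. Virág, "Zeros of the i.i.d. Gaussian power series: A conformally invariant determinantal process," *Acta Math.*, vol. 194, 2005.

[14] A. E. Holroyd and T. Soo, "Insertion and deletion tolerance of point processes," *Electron. J. Probab.*, vol. 18, 2013.

[15] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[16] E. N. Gilbert, F. J. MacWilliams, and N. J. A. Sloane, "Codes which detect deception," *Bell Syst. Tech. J.*, vol. 53, 1974.

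[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[18] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[19] P. Griffioen, S. Weerakkody, and B. Sinopoli, "A moving target defense for securing cyber-physical systems," arXiv:1902.01423.

[20] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

## Appendix A. Proof of Theorem 1(ii)

By part (i), $y$ and $u$ are a.s. subexponential under the attack. Their power series, and that of $w$, therefore converge absolutely at $\lambda$.

The filter $1/b$ has simple poles at $\lambda$ and $\bar\lambda$, so

$$
\frac1{b(z)}=a_2+\frac{\chi}{1-z/\lambda}+\frac{\bar\chi}{1-z/\bar\lambda}
$$

for some $\chi\ne0$. Since $x=(y-S)/b$,

$$
x_k=a_2(y_k-S_k)+2\operatorname{Re}\Big(\chi\lambda^{-k}\sum_{j\le k}\lambda^j(y_j-S_j)\Big).
$$

With $Y=y(\lambda)-S(\lambda)$, this gives

$$
x_k=2\operatorname{Re}(\chi\lambda^{-k}Y)+o(e^{\gamma k}). \tag{12}
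$$

Because $0<\omega<\pi$, the real-linear map $c\mapsto(\operatorname{Re}c,\operatorname{Re}(ce^{-i\omega}))$ is injective on $\mathbb C^p$. If $Y\ne0$, then (12) shows that $e^{-\gamma k}(|x_k|+|x_{k+1}|)$ is eventually bounded above and bounded away from zero. It remains to prove that $Y\ne0$ a.s.

Multiplying (1) by $b$ gives

$$
M(y-S)=N(u-R)+b(f+w).
$$

Evaluation at $\lambda$ yields $M(\lambda)Y=N(\lambda)\big(u(\lambda)-R(\lambda)\big)$. Thus $Y=0$ implies

$$
N(\lambda)R(\lambda)=N(\lambda)u(\lambda). \tag{13}
$$

By the conditional statement proved in part (i), the law of $(\eta,e,r)$ is absolutely continuous with respect to the product of the laws of $\eta$, $w$ and $r$. Under that product law, $u(\lambda)$ is a function of the first two components. The vector $R(\lambda)$ is independent of them and has a density on $\mathbb C^m$. Since $N(\lambda)\ne0$, event (13) has probability zero. ∎

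## Appendix B. Proof of Theorem 2

The last assertion follows by conditioning on $\omega$, which is a.s. nonexceptional.

By Lemma 1, it suffices to bound the distance between the laws of $e$ and $w$. Multiplying (4) by $\Sigma^{-1/2}$ and absorbing this factor into $M$, $N$ and $f$, we may assume $\Sigma=I$. We may also assume that $\gamma$ is small, since (7) extends to the remaining values by enlarging $C$. Constants below depend only on the plant and $\tau$, and all estimates are uniform in $\omega\in[\pi/4,3\pi/4]$.

### A. Reduction to finitely many coordinates

We have $\|b\|_2=1$ and $b(0)=e^{-2\gamma}$. Hence $\|b-1\|_2^2=2(1-e^{-2\gamma})\le4\gamma$, and

$$
\|(b-1)f\|_2\le2\sqrt\gamma\,\|f\|_1 .
$$

Let $\bar h$ denote the sequence $(\bar h_k)$. A direct computation gives

$$
\|z^j\bar h-e^{i\omega j}\bar h\|_2^2=2(1-e^{-\gamma j})\le2\gamma j .
$$

Summing over $j$ against the coefficients of $M$ and $N$, we obtain

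$$
g=2\operatorname{Re}(\bar h\,\xi)+g',\qquad \xi=M(e^{i\omega})s-N(e^{i\omega})r, \tag{14}
$$

where $g'$ is affine in $(s,r)$ and

$$
\|g'\|_2\le C\sqrt\gamma\,(1+|s|+|r|).
$$

The first term of (14) lies in $\mathcal K$, coordinate by coordinate, so $(I-\Pi)g=(I-\Pi)g'$. Apply the Cameron–Martin bound to (5), conditionally on $(\omega,s,r)$, and then average. The law of $e$ is within $C\sqrt\gamma$ in total variation of the law of

$$
e^\circ=(I-\Pi)w+V(V^{\mathsf T}g). \tag{15}
$$

We now identify the law of $V^{\mathsf T}g$ given $\omega$. Since $\cos2\omega\le0$,

$$
\Big|\sum_kh_k^2\Big|=\frac{1-|\lambda|^2}{|1-\lambda^2|}\le2\gamma .
$$

The Gram matrix of $\sqrt2\operatorname{Re}h$ and $\sqrt2\operatorname{Im}h$ is therefore $I+O(\gamma)$. Choose $V=V_\omega$ by multiplying this pair by the inverse square root of its Gram matrix. Then (14) gives

$$
\big|V_\omega^{\mathsf T}g-\sqrt2(\operatorname{Re}\xi,\operatorname{Im}\xi)\big|\le C\sqrt\gamma\,(1+|s|+|r|).
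$$

The vector $\xi$ is circular Gaussian with covariance $\tau^2Q(\omega)$. Consequently $V_\omega^{\mathsf T}g\sim\mathcal N(\mu_\omega,\Gamma_\omega)$, where

$$
|\mu_\omega|\le C\sqrt\gamma,\qquad\|\Gamma_\omega-\Gamma_\omega^0\|\le C\sqrt\gamma, \tag{16}
$$

and $\Gamma^0_\omega$ has the eigenvalues of $\tau^2Q(\omega)$, each repeated twice.

For nonexceptional $\omega$, this Gaussian law is nondegenerate, as shown in the proof of Theorem 1. Let $\psi_\omega$ be its density relative to $\mathcal N(0,I_{2p})$, and put $Z_\omega=V_\omega^{\mathsf T}w$. By (15), the density of $e^\circ$ relative to the law of $w$ is

$$
\Psi=\mathbb E_\omega\,\psi_\omega(Z_\omega),
$$

where $\mathbb E_\omega$ averages over the frequency only. It remains to bound $\mathbb E(1-\Psi)^+$, which is the total variation distance between $e^\circ$ and $w$.

### B. Decorrelation of frequencies

Let $h'$ correspond to a second frequency $\omega'$ in the interval. Summing geometric series, and using $\cos(\omega+\omega')\le0$, gives

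$$
\Big|\sum_kh_k\bar h'_k\Big|\le\frac{C\gamma}{\gamma+|\omega-\omega'|},\qquad\Big|\sum_kh_kh'_k\Big|\le2\gamma .
$$

The cross-covariance of the standard Gaussian vectors $Z_\omega$ and $Z_{\omega'}$ thus has norm

$$
\varrho(\omega,\omega')\le\frac{C\gamma}{\gamma+|\omega-\omega'|}.
$$

For independent uniform frequencies, it follows that

$$
\mathbb E\varrho^2\le C\gamma,\qquad\mathbb E\varrho\le C\sqrt\gamma. \tag{17}
$$

Suppose that $Z,Z'$ are jointly Gaussian standard vectors whose cross-covariance has norm $\varrho$. For square-integrable functions $\varphi,\varphi'$,

$$
|\operatorname{Cov}(\varphi(Z),\varphi'(Z'))|\le\varrho\,|\mathbb EZ\varphi(Z)|\,|\mathbb EZ'\varphi'(Z')|+\varrho^2\|\varphi\|_{L^2}\|\varphi'\|_{L^2}. \tag{18}
$$

The same covariance is also at most $\varrho\|\varphi\|_{L^2}\|\varphi'\|_{L^2}$. To see both bounds, rotate $Z$ and $Z'$ so that the cross-covariance is diagonal, and expand in Hermite polynomials [17]. Terms with different multi-indices are uncorrelated, and matching terms of degree $j$ have correlation at most $\varrho^j$ in absolute value.

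### C. Proof of (7)

The density of $\mathcal N(\mu,\Gamma)$ relative to $\mathcal N(0,I)$ is square-integrable when $0\prec\Gamma\prec2I$, and its $L^2$ norm is continuous in $(\mu,\Gamma)$ there. By (16), the hypothesis on $Q$, and compactness of the frequency interval, $\|\psi_\omega\|_{L^2}\le C$ for small $\gamma$.

Also, $\mathbb E\,Z_\omega\psi_\omega(Z_\omega)=\mu_\omega$. Equations (16)–(18) give

$$
\operatorname{Var}\Psi\le\sup_\omega|\mu_\omega|^2+C\,\mathbb E\varrho^2\le C\gamma .
$$

Since $\mathbb E\Psi=1$, we conclude that $\mathbb E(1-\Psi)^+\le C\sqrt\gamma$. Together with the reduction to (15), this proves (7).

### D. Proof of (6)

A bounded analytic function on the disc that is not identically zero has nonzero boundary values almost everywhere [20, Thm. 17.18]. Applied to $\det M$, this shows that $Q(\omega)\succ0$ for almost every $\omega$.

Fix $\delta\in(0,1)$. Choose a compact set $\Omega$ of frequencies, of probability at least $1-\delta$, on which $Q\succ0$. By (16), for small $\gamma$ the pairs $(\mu_\omega,\Gamma_\omega)$ with $\omega\in\Omega$ lie in a fixed compact set of nondegenerate Gaussian parameters. The corresponding densities are uniformly integrable. Hence there is $H<\infty$, independent of $\gamma$, such that

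$$
\mathbb E\big(\psi_\omega(Z_\omega)-H\big)^+\le\delta\qquad(\omega\in\Omega).
$$

Define

$$
\Phi=\mathbb E_\omega\big[\mathbf 1_\Omega(\omega)\min\{\psi_\omega(Z_\omega),H\}\big].
$$

Then $\Phi\le\Psi$ and $\mathbb E\Phi\ge1-2\delta$. By the second covariance bound and (17), $\operatorname{Var}\Phi\le H^2\,\mathbb E\varrho\to0$. Therefore

$$
\limsup_{\gamma\to0}\mathbb E(1-\Psi)^+\le\limsup_{\gamma\to0}\mathbb E(1-\Phi)^+\le2\delta .
$$

Letting $\delta\to0$ proves (6). ∎

## Appendix C. Proof of Theorem 4

Without an attack, $\zeta_k=w_k-(\sigma^2/\varepsilon^2)\theta_k$, so $|\zeta_k|^2$ has mean $nv$ and variance $2nv^2$. Chebyshev's inequality gives the false-alarm bound.

Under an attack, condition on $\mathcal H_k$ and set

$$
Z=\Theta_kx_k+\theta_k+w_k,\qquad Z'=\Theta_ky_k+(1+\sigma^2/\varepsilon^2)\theta_k .
$$

Observing $x_{k+1}$ is the same as observing $Z$. Hence $\zeta_k+Z'=y_{k+1}-Ay_k-u_k$ is determined by $\mathcal H_k$ and $Z$.

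The coordinate pairs $(Z_i,Z_i')$ are i.i.d. and jointly Gaussian. Given $\mathcal H_k$ and $Z$, the vector $\zeta_k$ is therefore Gaussian with covariance $v_kI$, where

$$
\begin{aligned}
v_k&=\min_{\kappa\in\mathbb R}\operatorname{Var}\big(Z_1'-(1+\kappa)Z_1\mid\mathcal H_k\big)\\
&=\min_\kappa\Big\{\varepsilon^2|y_k-x_k-\kappa x_k|^2+\varepsilon^2\Big(\frac{\sigma^2}{\varepsilon^2}-\kappa\Big)^2+\sigma^2(1+\kappa)^2\Big\}\\
&=v+\min_\kappa\big\{\varepsilon^2|y_k-x_k-\kappa x_k|^2+(\varepsilon^2+\sigma^2)\kappa^2\big\}.
\end{aligned}
$$

The terms linear in $\kappa$ cancel in the last step, which is the reason for subtracting too much of the offset. By the triangle and Cauchy–Schwarz inequalities,

$$
|y_k-x_k|^2\le(1+|x_k|^2)\big(|y_k-x_k-\kappa x_k|^2+\kappa^2\big).
$$

Thus $v_k\ge v+\varepsilon^2D_k$.

Whatever its conditional mean, $\zeta_k$ satisfies, for $t>0$,

$$
\begin{aligned}
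\mathbb E\big[e^{-t|\zeta_k|^2}\mid\mathcal H_k\big]&\le\big(1+2t(v+\varepsilon^2D_k)\big)^{-n/2}\\
&\le\exp\big(-nt(v+\varepsilon^2D_k)+nt^2(v+\varepsilon^2)^2\big).
\end{aligned}
$$

Here we used $\log(1+a)\ge a-a^2/2$ and $D_k\le1$. Since $D_k$ is $\mathcal H_k$-measurable,

$$
\Lambda_T=\exp\sum_{k<T}\big(-t|\zeta_k|^2+nt(v+\varepsilon^2D_k)-nt^2(v+\varepsilon^2)^2\big)
$$

is a supermartingale with $\Lambda_0=1$. On the event in the theorem,

$$
\log\Lambda_T\ge nT\big(t(\varepsilon^2\Delta-\delta)-t^2(v+\varepsilon^2)^2\big).
$$

Markov's inequality with $t=(\varepsilon^2\Delta-\delta)/(2(v+\varepsilon^2)^2)$ completes the proof. ∎
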